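# MAXIMAL FLOW AS A SHORTEST PATH IN MINOR-CLOSED CLASSES OF NETWORKS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Our problem is suggested by the last section of Ford and Fulkerson's paper **(10)**. If a network remains planar when its source is joined to its sink, then its cuts are the chains of a dual network, and the maximal flow value is the length of a shortest path. Suppose we allow an arc to be represented in the dual more than once. Then every network has a dual, obtained by laying its cuts side by side, and we may ask:

"Given a graph with a source and a sink, find a second graph, labelled by the arcs of the first, whose shortest path length equals the maximal flow value for every choice of capacities. How many arcs are needed?"

We answer this, up to a constant factor in the exponent, for every minor-closed class of undirected graphs. In the worst case on $n$ vertices the number is polynomial, or $n^{\Theta(\log n)}$, or $2^{\Theta(\sqrt n)}$, or $2^{\Theta(n)}$. Nothing else occurs, and two families of grids decide among the cases. We also determine the minor-closed classes in which the flow value can be computed by polynomially many additions and minima. The upper bounds are existence statements, and the lower bounds concern only these two kinds of computation.

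Minimal cuts have been reduced to shortest paths in planar graphs **(12)** and on a fixed surface **(4)**, and planar flow methods have been extended to graphs excluding a minor with one crossing **(3)**. All these classes fall in our first case. Lower bounds for computing other functions by additions and minima are surveyed in **(14)**. Superpolynomial gaps between monotone circuits and branching programs, for polynomials built on trees, appear in **(11; 16)**. The closest structural work is that of Dvořák and Thomas **(6)**, who restrict the apex vertices in the Robertson–Seymour theorem, and of Thilikos and Wiederrecht **(19)**, who remove its vortices. We need to be rid of both at once.

In §1 we state the results, and in §2 we prove the lower bounds. The structure of the networks in question is obtained in §§3 and 4. Finally, the duals are constructed in §5.

**1. The dual network theorem.** As in **(10)**, we speak of *arcs* and *chains* for edges and paths. Let $G$ be a finite undirected graph with source $a$ and sink $b$. A *disconnecting set* is a set of arcs meeting every chain from $a$ to $b$, and a *cut* is a minimal disconnecting set. Capacities are non-negative. By the minimal cut theorem, the maximal flow value is the least total capacity of a cut.

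A *dual* of $(G,a,b)$ is a graph with two distinguished vertices $a',b'$, each arc of which is blank or is labelled by an arc of $G$. A labelled arc has the capacity of its label as its length, and a blank arc has length 0. We require that, for all capacities, the distance from $a'$ to $b'$ be the maximal flow value. The *size* of a dual is its number of arcs.

A *scheme*, or $(\min,+)$ circuit, is a fixed sequence of additions and minima which starts from 0 and the capacities, and which ends with the maximal flow value for all capacities. Its size is the number of steps.

For a class $\mathcal G$ of simple graphs, let $d(n)$ be the least number such that every $(G,a,b)$ with $G\in\mathcal G$ on at most $n$ vertices has a dual of size at most $d(n)$. Let $A_k$ be the $k\times k$ grid with one new vertex joined to all its vertices. Let $W_k$ be the same grid with two new vertices, each joined to the whole top row. Deleting one new vertex makes $W_k$ planar, so $W_k$ is a minor of some $A_{k'}$.

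THEOREM 1. (Dual network theorem). *Let $\mathcal G$ be minor-closed.*

(i) *If $\mathcal G$ omits some $W_k$, then $d(n)\le n^{O(1)}$.*

(ii) *If $\mathcal G$ contains every $W_k$ but omits some $A_k$, then $d(n)=n^{\Theta(\log n)}$.*

(iii) *If $\mathcal G$ contains every $A_k$ but not every graph, then $d(n)=2^{\Theta(\sqrt n)}$.*

(iv) *If $\mathcal G$ contains every graph, then $d(n)=2^{\Theta(n)}$.*

*The constants depend on $\mathcal G$. The lower bounds hold even if duals may have directed arcs.*

THEOREM 2. *The networks of a minor-closed class have schemes of polynomial size if the class omits some $A_k$. Otherwise they require schemes of size $2^{\Omega(\sqrt n)}$ in the worst case.*

For example, excluding $K_5$ or any $K_{3,t}$ gives case (i), while excluding $K_6$ gives case (iii). For case (ii), take the graphs obtained from a plane graph by adding at most two vertices whose neighbours in it lie on the outer face.

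**2. Three lower bounds.** A dual of $G$ yields a dual, no larger, of any minor in which $a$ and $b$ remain distinct. We blank the labels of deleted arcs, and remove the arcs whose labels are contracted.

A chain from $a'$ to $b'$ *produces* the multiset of its labels. Likewise a scheme produces a multiset of arcs when we unfold it from its last step, choosing one argument of each minimum and both arguments of each sum. Call the chain, or the unfolding, a *derivation*. In either case the value computed is the least capacity of a multiset produced.

Every multiset produced is disconnecting, as we see by giving its arcs capacity 0 and all others capacity 1. Also every cut $D$ is produced, without repetitions: give its arcs capacity 1 and all others capacity $|D|+1$. Fix one derivation for each cut.

A *station* is a vertex of the dual or a step of the scheme. An occurrence of a station $z$ in the derivation of $D$ divides $D$ in two. The arcs *read* at $z$ are those preceding $z$ on the chain, or those produced by the unfolding below $z$. The others are *unread*.

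LEMMA 1.[1] *Suppose the derivations of $D$ and $D'$ pass through $z$, and some walk from $a$ to $b$ meets $D$ only in $e$ and $D'$ only in $e'$. Then $e$ is read at $z$ in $D$ if and only if $e'$ is read at $z$ in $D'$.*

Suppose $e$ is unread and $e'$ is read. The read part of $D$ and the unread part of $D'$ together contain a produced multiset, and yet they miss the walk. This is impossible.

[1]Exchanges of this kind go back to Jerrum and Snir **(13)**; see also **(14)**.

*The complete graph.* With $p$ vertices besides $a$ and $b$ there are $2^p$ cuts. Each contains just one of $av,vb$ for each of these vertices $v$. Assign each cut to a vertex of the dual at which $\lfloor p/2\rfloor$ of these $p$ arcs are read. By Lemma 1, applied to the chains $avb$, the cuts assigned to $z$ all have the same set $U$ of vertices whose arc is read.

Take $\lfloor p/2\rfloor$ disjoint pairs $u\in U$, $v\notin U$. Because of the chain $auvb$, the cuts assigned to $z$ cannot include one with $u,v$ both on the side of $a$ and another with both on the side of $b$. So $z$ receives at most a fraction $(3/4)^{\lfloor p/2\rfloor}$ of the cuts. This gives the lower bound in (iv).

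*The graph $A_k$.* Let $a$ be the added vertex and $b$ a corner, and let $k$ be large. Let $\Pi$ be the square obtained by removing five outer layers of the grid. Measure distances in the maximum norm. A *domino* is a pair of adjacent vertices of $\Pi$, and a *pattern* is a set of dominoes at mutual distance at least 10.

The grid remains connected when the vertices covered by two patterns are removed. For these vertices form clusters of at most two dominoes, even if diagonal contact is counted. A cluster enclosing a vertex would contain points due north, south, east and west of it, and no domino contains two such points.

Hence each pattern defines a cut, with $a$ and the covered vertices on one side. Assign it to a station at which between one third and two thirds of its arcs $va$, $v\in\Pi$, are read. Such a station exists both in a dual and in a scheme.

Consider the patterns assigned to $z$. If two of them leave $v$ uncovered, there is a chain from $b$ to $v$ avoiding both, so they agree on whether $va$ is read. Let $U$ be the set of $v\in\Pi$ for which $va$ is read in one of these patterns. A pattern covers less than a tenth of $\Pi$, so $U$ and $\Pi-U$ each contain at least a quarter of $\Pi$. There are therefore $\Omega(k)$ dominoes $uv$ with $u\in U$, $v\notin U$, and we may take them at mutual distance at least 50.

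For such a domino, it cannot happen that one pattern at $z$ contains $uv$ while another leaves $u$ and $v$ uncovered. Otherwise choose a neighbour $x$ of the domino uncovered by both. Go from $b$ to $x$ avoiding both patterns, enter the domino, and leave it for $a$ from either $u$ or $v$. These two chains meet the first cut in the same single arc, and the second in $ua$ and $va$ respectively. By Lemma 1, both or neither of $ua,va$ are read, a contradiction.

Thus, for the set of dominoes lying within distance 20 of $u$, one of the two possibilities $\emptyset$ and $\{uv\}$ is excluded at $z$. In a uniformly random pattern, each of these has probability at least an absolute constant $c>0$, whatever the dominoes elsewhere. So $z$ receives at most a fraction $(1-c)^{\Omega(k)}$ of the patterns. This proves the lower bounds in (iii) and in Theorem 2.

*The graph $W_k$.* Let $k=2mq+1$, and give the grid coordinates $0\le x,y\le 2mq$, the top row being $y=0$. Put $u_p=(pq,0)$. Identify the $u_p$ with $p$ even to form $a$, and those with $p$ odd to form $b$. The result is a minor of $W_k$. The part of the top row from $u_{p-1}$ to $u_p$ is a chain between $a$ and $b$, which we call *gap* $p$.

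For $1\le i<j\le 2m$ and $0\le t\le q$, let $R_t(i,j)$ be the rectangle

$$(i-1)q+t\le x\le jq-t,\qquad y\le (j-i+1)q-2t .$$

For $t\ge1$, call the set of arcs leaving it the $t$th *route* of $(i,j)$. All neighbours of $R_t$ lie in $R_{t-1}$. If $(i',j')$ is nested within $(i,j)$, then $R_0(i',j')\subseteq R_q(i,j)$. If two pairs lie side by side, then $R_0$ of either misses $R_1$ of the other.

Let $M$ be a non-crossing perfect matching of $1,\dots,2m$, and choose a route for each pair. These routes are disjoint, and they divide the grid into $m+1$ connected regions, each containing some $u_p$. The number of chosen rectangles containing $u_p$ has the parity of $p$. So the union of the routes is a cut, and it meets each gap once. Thus $M$ gives $q^m$ cuts.

Take a dual in which the derivations of cuts use $\nu$ vertices. By Lemma 1, each vertex $z$ determines the set $U_z$ of gaps whose arc is read, independently of $M$ and of the routes. Along a derivation, $U_z$ grows one element at a time. Say that a pair is *split* at $z$ if its route is partly read and partly unread.

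LEMMA 2. *If $\nu<q^r$, then each $M$ gives a cut with fewer than $r$ split pairs at every vertex of its derivation.*

Suppose two cuts given by $M$ pass through $z$ and use routes $t<t'$ for $(i,j)$. Let $e,e'$ be any arcs of these two routes. Walk from $u_{i-1}$ within $R_0-R_t$, across $e$, within $R_t-R_{t'}$, across $e'$, and then to $u_i$ within $R_{t'}$, avoiding the rectangles $R_1$ of the pairs nested in $(i,j)$. This is possible because, in each of the three regions, every vertex can move straight down to the bottom row of the region. The walk meets the first cut only in $e$ and the second only in $e'$. As $e,e'$ were arbitrary, Lemma 1 shows that $(i,j)$ is split in neither.

Hence, if some cut given by $M$ has $r$ split pairs at $z$, all the cuts given by $M$ that pass through $z$ use the same routes for these pairs. They form at most a fraction $q^{-r}$ of the whole. Summing over $z$ proves the lemma.

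LEMMA 3.[2] *Let $s=2^{20(l+1)}$ and $K=s^{6/5}$. For some $m<K$, at least $4^mK^{-3/2}$ non-crossing matchings of $1,\dots,2m$ have the following property. In whatever order the points are read, at some moment there are intervals $I_0\subset\dots\subset I_l=[1,2m]$, each a union of pairs, such that each of the cells $I_0,\ I_1-I_0,\dots,I_l-I_{l-1}$ has at least $s$ read and $s$ unread points.*

Write matchings as well-formed words in brackets. Let $F_0$ be the set of words of length at least $2s$. Put $(u)v$ in $F_{h+1}$ if one of $u,v$ is in $F_{h+1}$, or if both are in $F_h$. Then $F_{h+1}\subseteq F_h$, and a word of $F_{h+2}$ has four disjoint factors in $F_h$.

With $s$ fixed, the words of $F_{2l}$ have the property, by induction on $l$. For $l=0$, stop when $s$ points are read. Otherwise take three disjoint factors in $F_{2l-2}$, and stop at the middle one of their three moments. One of the other two factors then has $s$ read points and the other has $s$ unread points. So the whole word serves as $I_l$.

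Let a random word be empty with probability $\frac12$, and otherwise be $(u)v$ with $u,v$ independent random words. Each word of length $2m$ has probability $4^{-m}/2$. The probability of length at least $2j$ is $\binom{2j}{j}4^{-j}$, which lies between $\frac12j^{-1/2}$ and $j^{-1/2}$. The probabilities $p_h$ of the sets $F_h$ satisfy

$$2p_{h+1}=1-(1-p_{h+1})^2+(p_h-p_{h+1})^2 ,$$

whence $p_{h+1}=p_h/2$. Since $K=16^{l+1}s$, we get $p_{2l}\ge2K^{-1/2}$. Words of length at least $2K$ account for at most half of this. So some length $2m<2K$ contributes at least $K^{-3/2}$, which proves the lemma.

[2]The sets $F_h$ are a variant of the Horton–Strahler classes **(9)**. Stopping at the middle moment is the usual argument for the path-width of trees; compare **(11; 16)**.

Now let $l$ be a large multiple of 8, put $q=s$ and $r=l/8$, and suppose $\nu<q^r$. For each matching of Lemma 3, take the cut of Lemma 2, and assign the matching to the vertex $z$ reached at the moment described. Fewer than $r$ of its pairs have just one end in $U_z$.

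Count the matchings assigned to $z$. There are at most $(2K)^{2l+2r}$ choices for the intervals and these pairs. The other points fall, by cell and by membership of $U_z$, into $2(l+1)$ classes. Each class has at least $s/2$ points and is matched within itself. A set of $p$ points has $O(2^pp^{-3/2})$ non-crossing matchings. Hence, for an absolute constant $C$,

$$4^mK^{-3/2}\le \nu\,(2K)^{2l+2r}\,4^m\,(Cs^{-3})^{l+1}.$$

As $K^{2l+2r}=s^{2.7l}$, this contradicts $\nu<s^{l/8}$ for large $l$. Thus $\nu\ge s^{l/8}=2^{\Omega(l^2)}$, while $k\le s^3=2^{O(l)}$. The lower bound in (ii) follows.

**3. Networks without $A_k$.** From now on, *bounded* means bounded in terms of the excluded graph alone.

Give the vertices of $G$ non-negative weights. A connected set is *heavy* if it has more than half the total weight. A *core* is a set $S$ of vertices meeting every heavy set, and its *flaps* are the components of $G-S$. The *torso* of a set $S$ is obtained from $G[S]$ by making the neighbours of each component of $G-S$ into a clique. The intersections of the heavy sets with a core are its *traces*. They are connected in the torso, and any two meet or are adjacent there.

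A *layout* of width $w$ of a graph consists of the following.

(a) A graph $H$ drawn in a compact connected surface $\Sigma$ of Euler genus at most $w$ with one boundary circle. The drawing meets this circle exactly in the vertices $v_1,\dots,v_N$, in order.

(b) Sets $B_1,\dots,B_N$, called *bags*, of size at most $w$, with $v_i\in B_i$. The bags containing any one vertex are consecutive, and they contain no vertices of $H$ other than $v_1,\dots,v_N$.

Each vertex of the graph must lie in $H$ or in a bag, and each arc must be in $H$ or have both ends in one bag. We allow $H$ extra arcs, and an extra isolated vertex to ensure $N\ge1$. A layout of the torso of a core is *good* if the neighbour set of each flap lies in a bag, or is a vertex of $H$, the ends of an arc of $H$, or the vertices of a triangle of $H$ bounding a disc face.

THEOREM 3. *A weighted graph with no $A_k$ minor has a core whose torso has a good layout of bounded width.*

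*Proof.* By Dvořák and Thomas **(6**, Theorem 12**)**, the graph is a clique-sum of pieces of the following kind. A piece has a part drawn in a surface of bounded genus, in which every triangle bounds a disc face. It has boundedly many disjoint vortices, each a sequence of bounded bags attached as in (b) around a disc in a face. It has boundedly many further vertices, adjacent only to one another and to the vortices.

The vertex set $S$ of some piece is a core, and its torso is a subgraph of the piece. A bounded core has a good layout with one bag, so suppose $S$ is large. If there is no vortex, make one from a new isolated vertex. Put the further vertices in every bag, remove the discs, and join the resulting boundary circles into one by bands. This gives a layout of bounded width. To make it good we use a construction which applies to any layout, of width $w$, of the torso $\Gamma$ of a core. It will be used again in §4.

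Give the $v_i$ *level* 0. Give level $\lambda+1$ to the vertices of $H$, not yet assigned a level, which share a face with a vertex of level $\lambda$. Let $H^+$ be $H$ with arcs $v_iv_{i+1}$ added along the boundary. The *shadow* of a trace consists of its vertices in $H$ and all $v_i$ such that it meets $B_i$. Shadows are connected in $H^+$, and any two meet or are adjacent.

LEMMA 4. *Given $\theta$, either there is a core of size bounded in terms of $w$ and $\theta$, or the following holds. Some component $Q$ of the part of $H$ at levels 3 and above contains a wall $\Lambda$ with at least $\theta$ rows and columns such that, whenever $|X|<\theta$, all shadows and all rows of $\Lambda$ that miss $X$ lie in one component of $H^+-X$.*

If a set meets every shadow, then that set together with the bags at its boundary vertices is a core. So we may assume the shadows form a bramble of large order. By the grid theorem for the tangle of this bramble (see **17**, 1.1), $H^+$ has a large wall with the stated property. Subwalls with $\theta$ rows and columns inherit the property.

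Cap the boundary of $\Sigma$. A large wall in a surface of bounded genus has a large subwall drawn in a disc bounded by its outer circuit **(5**, Lemma 7**)**. Passing to a further subwall, we may suppose the disc avoids the interior of the cap. After three concentric circuits are removed, what remains has level at least 3. This proves the lemma.

We take $\theta>12w+6$ and assume the second alternative. The neighbours of $Q$ outside $Q$ have level 2; call them *ports*. If there are none, then $V(Q)$ is a core, already drawn in $\Sigma$, and only the last paragraph of the present proof is needed. Assume there are ports.

In each face choose a vertex of least level as its *head*. Each vertex $x$ of level 1 or 2 lies on a face whose head $p(x)$ has lower level. Join $x$ to $p(x)$ by the arc of $H$ if there is one, and otherwise by a curve in that face. The curves in a face have a common end, so they can be drawn without crossings.

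The *ray* of a port $x$ runs through $x$, $p(x)$ and the *foot* $p(p(x))$. Its *rim* consists of these three vertices and the bag at the foot. The rays form a forest rooted on the boundary. Remove a thin neighbourhood of the boundary and this forest, tapering at the ports. We obtain a copy $\Sigma'$ of $\Sigma$ in which $H'=H[Q\cup\text{ports}]$ is drawn with the ports on the boundary. Number them $x_1,\dots,x_L$ along it, starting from a point between $v_N$ and $v_1$. Their feet are in weakly increasing order, and ports with the same $p(x)$ are consecutive.

Choose one arc from each port to $Q$, and shrink a spanning tree of $Q$ to a point $\omega$. The chosen arcs and the rays cut $\Sigma$ into regions. If the boundary and the rays are also shrunk to a point, we have $L$ parallel arcs in a closed surface, with $L$ angles at that point. By Euler's formula, all but $2w$ of these angles belong to discs bounded by two arcs.

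If the angle between $x_j$ and $x_{j+1}$, $j<L$, is of this kind, call its region a *sector*. The remaining regions together form the *exceptional region*. The ports on its border, at most $4w+2$ in number, are *exceptional*.

An interval $I$ of ports is *regular* if each two consecutive members have a sector between them. The *bags of $I$* are those from the foot of its first port to the foot of its last. Let $V_I$ consist of the vertices on its rays, in its bags, and in its sectors outside $Q$. The construction and (b) give:

(∗) A vertex of $V_I$ outside the two end rims of $I$ lies in no other bags than those of $I$, and in no $V_{I'}$ with $I'$ disjoint from $I$. Each of its arcs in $H$ ends in $Q$ or lies in a sector of $I$.

Let $B'_j$ be the union of the rims of $x_j$, of $x_{j+1}$ if $j<L$, and of all exceptional ports. Let $S'$ be the union of $V(Q)$ and the $B'_j$.

LEMMA 5. *$S'$ is a core, and $H'$ with the bags $B'_j$ is a layout of its torso, of width bounded in terms of $w$. Each arc of this torso not meeting $Q$ has both ends in one $B'_j$.*

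The $B'_j$ containing a vertex are consecutive, because the feet are in order. Apply (∗) to single sectors and to maximal regular intervals. It shows that a component of $\Gamma-S'$ has its neighbours in the two rims of one sector, or in the exceptional rims. The same holds for the ends of an arc of $\Gamma$ within $S'-V(Q)$. This gives the layout.

A trace missing $S'$ would have a shadow missing $Q$ and all the rays. The shadow would lie in one sector or in the exceptional region. Fewer than $\theta$ ray vertices would then separate it from $\Lambda$, contrary to Lemma 4.

It remains to see that, starting from the layout of Dvořák and Thomas, the new layout is good. The neighbour set of a flap is a clique of the new torso. If it misses $Q$, it lies in one $B'_j$, since pairwise intersecting intervals have a common point. If it meets $Q$, it is a clique of $H$ at levels 2 and above. Its triangles therefore still bound disc faces, which no ray enters. It cannot have four vertices, for four such faces would make a closed surface. This proves Theorem 3.

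**4. Networks without $W_k$.** When $W_k$ is excluded, the bags can be dispensed with.

THEOREM 4.[3] *A weighted graph $G$ with no $W_k$ minor has a core $S$, and a bounded set $Z\subseteq S$, with the following properties. Each flap with a neighbour outside $Z$ has at most three neighbours. If a new vertex is joined to each distinct neighbour set of such a flap, the resulting extension $G^\circ$ of $G[S]$ has bounded genus.*

[3]Dividing a vortex into consecutive crossed segments is the idea of **(19)**, where the crosses are removed at the cost of apex vertices. Here no apex vertices may remain, and different crosses may pass through the same vertex.

*Proof.* Take a core and a good layout from Theorem 3. A flap whose neighbours do not lie in a bag is a *surface flap*. Delete from $H$ each arc that is not in $G$ and does not join two neighbours of a surface flap. Form $G'$ from $G$ by deleting the surface flaps and adding the arcs of $H$.

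Every triangle-free minor of $G'$ is a minor of $G$. To see this, replace each triangle in turn by its flap, contracted to one vertex. If two corners lie in the same branch set, add that vertex to the set. Otherwise at most two sides are needed, and we add it to the branch set at their common corner.

Let $F$ be the $2k\times2k$ grid with two new vertices, joined respectively to the odd and the even vertices of the top row. Then $F$ is triangle-free and has a $W_k$ minor. So $F$ is not a minor of $G'$.

Apply the construction of §3 to the present layout. We shall choose a large bounded number $t$, and then $\theta$ large in terms of $t$. A bounded core satisfies the theorem with $Z=S$. If $Q$ has no ports, $V(Q)$ satisfies it with $Z=\emptyset$. So we may use the notation of §3.

LEMMA 6. *The sector between $x_j$ and $x_{j+1}$ contains a chain of $H$ at level 2 joining these ports, and a chain at level 1, possibly a single vertex, joining $p(x_j)$ to $p(x_{j+1})$.*

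Suppose the two vertices of level $\lambda$ on its boundary are distinct and are not so joined. Then a curve in the sector leads from $\omega$ to a vertex of level below $\lambda$, avoiding the subgraph induced by level $\lambda$. Call a vertex, arc or face *low* if it is, or is incident with, a vertex of level below $\lambda$. Levels on a face differ by at most one, so the curve cannot pass from something not low to something low. But $Q$ is not low, a contradiction.

Along a regular interval these chains combine into an *upper rail* at level 1 and a *lower rail* at level 2. A chain which starts at a port and avoids $Q$ and the upper rail cannot reach a bag within these sectors. It can pass from one sector to the next only at a port.

For a regular interval $I$, define a subgraph $J_I$ of $G'$ as follows. Take the vertices $V_I$, the arcs of $H-Q$ in the sectors of $I$, and the arcs of $G$ within its bags. Add, with their attaching arcs, the non-surface flaps having a neighbour in $V_I$ outside the end rims. A *cross* is a pair of disjoint chains of $J_I$ joining interlaced pairs of ports. Call an interval *flat* if it is regular and has no cross. Subintervals of flat intervals are flat.

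LEMMA 7. *If the regular interval $I$ from $x_i$ to $x_j$ has a cross, then $J_I$ has disjoint chains $\alpha$ from $x_i$ to $p(x_j)$ and $\beta$ from $p(x_i)$ to $x_j$.*

Let $C_1$ be the upper rail. Choose a chain $C$ from $x_i$ to $x_j$ in $J_I-C_1$ with fewest arcs outside the cross. It passes through all the ports of $I$ in order. The cross consists of parts of $C$ and of *chords*, which meet $C$ only at their ends. Each chord meets $C_1$. Otherwise we could improve $C$ by substituting the chord, since the cross contains no circuit.

Some two chords have interlaced ends, for otherwise $C$ and its chords could be drawn in a disc with $C$ on the boundary. Let these be $P$, from $y_1$ to $y_3$, and $P'$, from $y_2$ to $y_4$, where $y_1,\dots,y_4$ lie in this order on $C$. It suffices to find disjoint chains in $C_1\cup P\cup P'$, from $p(x_i)$ and $p(x_j)$ to two of the $y$'s, of which the first ends further along $C$. They can then be continued along $C$. Suppose there are none.

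Follow $P'$ from $y_2$ and $P$ from $y_3$ until they first meet $C_1$, and continue outward along $C_1$. This gives disjoint chains, necessarily $M$ from $p(x_i)$ to $y_2$ and $M'$ from $p(x_j)$ to $y_3$. Choose such $M,M'$ with fewest arcs outside $P\cup P'$. As before, no piece of $P\cup P'$ outside $M\cup M'$ has both ends on $M$, or both on $M'$. So the pieces are rungs between $M$ and $M'$, and two tails ending at $y_1$ and $y_4$.

By our supposition, the tail to $y_1$ starts on $M$, the tail to $y_4$ starts on $M'$, and no two rungs meet $M$ and $M'$ in opposite orders. The whole figure can therefore be drawn in a disc with $y_1,\dots,y_4$ in order on the boundary. This contradicts the disjointness of $P$ and $P'$, and proves the lemma.

Divide the ports from left to right into intervals, ending each as soon as it ceases to be flat. *Mark* the last port of each non-flat interval so obtained. Any interval without marked ports is flat. All but $2w$ of the non-flat intervals are regular, and so have crosses. Let $R$ be the set of ends in $Q$ of the arcs chosen at the marked ports.

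LEMMA 8. *There is a set $X_0$ of fewer than $t$ vertices of $Q$ such that the component $Q'$ of $Q-X_0$ containing rows of $\Lambda$ misses $R$.*

Suppose not. The least order of a separation cutting a set off from a tangle is a matroid rank function **(18**, §12**)**. Hence $R$ has a subset of size $t$ which cannot be cut off from the tangle of $\Lambda$ in $Q$ by fewer than $t$ vertices. By Marx, Seymour and Wollan **(17**, 1.2**)**, if $\theta$ is large, $Q$ then has a $t\times t$ grid minor with a vertex of $R$ in each branch set of its top row.

These vertices belong to $t$ different marked intervals. By the Erdős–Szekeres theorem we can select many of these intervals which have crosses, lie in one regular interval, and occur in monotone order along the top row. Discard every second one. A crossed interval has $p(x_i)\ne p(x_j)$, by Lemma 7. So, by (∗), the graphs $J_I$ of the remaining intervals meet one another only in their end bags.

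By the sunflower lemma we may suppose that any two of them meet in the same bounded set $Y$. We may also suppose that their chains $\alpha$ all meet $Y$ in the same set, and likewise their chains $\beta$. If $t$ is large, $8k$ intervals remain. Number them in order. We find two disjoint connected subgraphs of $G'-Q$ which contain alternately the marked ports of the intervals $3,5,7,\dots,8k-1$.

If $\alpha$ and $\beta$ miss $Y$, follow the two rails, but use $\alpha$ and $\beta$ instead in each even interval. The two resulting chains take turns along the lower rail, as required.

Otherwise we may suppose, by symmetry, that all the chains $\alpha$ share a vertex. For the first subgraph take the chains $\alpha$ of the intervals $4,8,\dots$, each prolonged backward along the lower rail through the preceding selected interval. For the second take their chains $\beta$, and link each to the next as follows. From interval $4h$, follow the lower rail through interval $4h+1$ to the start of interval $4h+2$. Follow the chain $\alpha$ of that interval until it first meets the upper rail. Then follow the upper rail to the start of interval $4h+4$. These links meet no bag, so the two subgraphs are disjoint.

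In either case the two subgraphs and the grid give an $F$ minor in $G'$. This contradiction proves the lemma.

Call a port *inner* if it has a neighbour in $Q'$, and *outer* if it has one in $Q-Q'$. It may be both, and marked ports are outer. Since $Q$ is connected, $Q-Q'$ has fewer than $t$ components.

Only boundedly many disjoint intervals can each contain an inner and an outer port. Otherwise $2w+3$ of them would be adjacent to $Q'$ and to a single component of $Q-Q'$. Contract each along the boundary of $\Sigma'$, and join them to a new vertex in a cap. We get a $K_{3,2w+3}$ minor in Euler genus at most $w$, contrary to Euler's formula.

Hence the ports can be divided into boundedly many regular intervals, each of which is a single port, or has no inner port, or has no outer port. Call those with no outer port *kept*. They are flat.

By Lemma 5, each trace missing $Q$ meets a non-empty interval of the bags $B'_j$, and these intervals intersect pairwise. So one bag $B^*$ meets all such traces. Let $Z_0$ be the union of $X_0$, $B^*$, and the end rims of all the intervals just formed.

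Then $V(Q')\cup Z_0$ is a core. For a trace missing it must meet $Q-Q'$, and its shadow misses the bounded set $X$ consisting of $X_0$ and the vertices of the end rays. But $X$ separates $Q'$ from $Q-Q'$ in $H^+$. Indeed, a chain between them avoiding $X$ would pass outside $Q$ from an inner port to an outer port of the same interval, and that interval would not be a single port. This contradicts Lemma 4 when $\theta>|X|$.

Let $I$ be kept. By the two paths theorem (see **15**, Theorem 1.3), $J_I$ has a set $S_I$ of vertices, containing its ports, whose torso in $J_I$ can be drawn in a disc with the ports in order on the boundary. Take $S_I$ minimal. Then no vertex lies inside a triangle, so every triangle bounds a face and there is no $K_4$. In particular, each component of $J_I-S_I$ has at most three neighbours.

Form $Z$ by adding to $Z_0$ the neighbours in $J_I$ of those components that meet $Z_0$, for all kept $I$. Let $S$ be the union of $V(Q')$, $Z$ and the sets $S_I$. Then $S$ is a core and $Z$ is bounded.

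By (∗), a component of $G'-S$ which meets a kept $J_I$ either is a component of $J_I-S_I$ or has all its neighbours in $Z$. Every other component has all its neighbours in $Z$, because the neighbours of $Q'$ lie in $S$ and kept ports are not outer. A flap of $S$ in $G$ either has the same neighbours as one of these components, or is a surface flap. In the latter case its vertex, arc or triangle meets $Q$, or lies in $Z$, or lies in a kept $J_I$. Here we use the fact that no ray crosses a triangular face.

Take the drawing of $H'$ in $\Sigma'$, and paste the discs into its hole along their disjoint intervals of ports. Each new vertex of $G^\circ$ can be drawn in a face of $H'$ or of a disc. To obtain a graph containing $G^\circ$, it remains only to identify the copies of vertices of $Z_0$ and to supply missing vertices and arcs within $Z$. This takes boundedly many handles, and Theorem 4 is proved.

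**5. Construction of the duals.** We treat a slightly more general problem. Let a set $T$ of *terminals* of $G$ be coloured with two colours. Its *value* is the least capacity of the arcs joining different colours, over all extensions of the colouring to $G$. Duals and schemes for this value are defined as before. Joining duals in parallel takes the minimum of their values, and joining them in series takes the sum.

Listing all colourings gives the upper bound in (iv). In a proper minor-closed class, a set of $O(\sqrt n)$ vertices separates the $n$ non-terminals into two parts of size at most $2n/3$ **(1)**. Listing its colourings and proceeding recursively gives the upper bound in (iii).

For the other cases, take a core $S$ from Theorem 3 or 4. Let $\kappa\ge3$ bound the number of neighbours of a flap. For a flap $K$, let $G_K$ consist of $K$, its neighbours, and the arcs meeting $K$. Its terminals are these neighbours and $T\cap K$. Let $n$ and $n_K$ be the numbers of non-terminals in $G$ and $G_K$.

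If $|T|\le4\kappa$, give weight 1 to the non-terminals and 0 to the terminals. Then $n_K\le n/2$, and $G_K$ has at most $5\kappa$ terminals. If $4\kappa<|T|\le5\kappa$, interchange these weights. Then $G_K$ has at most $4\kappa$ terminals. Thus the terminals stay bounded in number, and $n$ is halved at least every second step.

A flap with no vertex of $T$ and at most three neighbours may be replaced by a star on those neighbours.[4] The arc at $x$ receives as capacity the value $c_x$ of $G_K$ when $x$ is coloured differently from the other neighbours. (With one neighbour the capacity is 0.) This preserves all values, since $c_x\le c_y+c_z$ when there are three neighbours $x,y,z$. Flaps with the same neighbours share one star, their capacities being added.

[4]Such replacements are standard; see **(3)**.

*Proof of Theorem* 1(i). If each step used every flap polynomially many times, the recursion would give only $n^{O(\log n)}$. We must use large flaps seldom.

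LEMMA 9.[5] *Let a network of bounded genus have arcs $e_1,e_2,\dots$, in any order. It has a dual in which $e_j$ labels $O(j)$ arcs.*

Add an arc $e_0=ab$, to be represented by blanks. Draw its component with all faces discs, in Euler genus $g$, and let $G^*$ be the geometric dual. A set of arcs joins the two sides of a partition of the vertices exactly when it has even degrees in $G^*$ and meets each of $g$ suitable circuits evenly. The *class* $h(X)\in\mathbb F_2^{g+1}$ of a set $X$ records these $g$ parities, and whether $e_0\in X$. We seek the least capacity of an even subgraph of $G^*$ of class $h_0=(0,\dots,0,1)$.

Let $N_j$ have as vertices the pairs $(f,\eta)$, with $f$ a face and $\eta\in\mathbb F_2^{g+1}$. For each $i\ge j$ and each $\eta$, join $(f,\eta)$ to $(f',\eta+h(e_i))$ by an arc labelled $e_i$, where $f,f'$ are the ends of $e_i$ in $G^*$. Let $f_j$ be an end of $e_j$. Let $N(h)$ consist of copies of all the $N_j$ in parallel, taken between $(f_j,0)$ and $(f_j,h)$. For each set of distinct classes with sum $h_0$, put their networks $N(h)$ in series. Put these boundedly many series in parallel.

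The labels of a chain through this network sum, modulo 2, to an even subgraph of class $h_0$. Conversely, such a subgraph is a union of arc-disjoint circuits, and pairs of circuits of equal class may be discarded. A remaining circuit whose first arc in the ordering is $e_j$ lifts to $N_j$. So we have a dual, and $e_i$ occurs only in copies of $N_0,\dots,N_i$.

[5]The covering graphs are those of **(4)**. What we add is the restriction to $i\ge j$.

Take $S$ and $Z$ from Theorem 4. Add to $Z$ the set $T\cap S$ and the neighbours of the flaps meeting $T$. Treat in parallel the boundedly many colourings of $Z$ consistent with that of $T$. For each of them, the value is the sum of the values of the $G_K$ with all neighbours of $K$ in $Z$, and the value of $G[S]$ with the stars of the other flaps.

Identifying the like-coloured vertices of $Z$ leaves this last graph of bounded genus. (If only one colour occurs, its value is 0.) Apply Lemma 9, listing the stars first, in decreasing order of the total size of their flaps. The star of $K$ has position at most $n/n_K$. Replace each arc labelled by an arc of a star with the duals of the corresponding flaps in series. For $n\ge1$, the size $\sigma$ of the resulting dual satisfies

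$$\sigma\le C\Big(n^4+\sum_{n_K\ge1}\frac{n}{n_K}\,\sigma_K\Big),$$

where $C\ge1$ is bounded and $\sigma_K$ is the largest size of a dual used for $G_K$. Problems without non-terminals have bounded size and are absorbed in the first term.

Choose $c$ with $2^c\ge16C^2$. We show by induction on $n$ that $\sigma\le2Cn^c$ when $|T|\le4\kappa$, and then that $\sigma\le4C^2n^c$ when $|T|\le5\kappa$. We have $\sum n_K\le n$. In the first case $n_K\le n/2$, so

$$\sigma\le Cn^4+4C^3\,2^{2-c}n^c\le2Cn^c .$$

If $4\kappa<|T|\le5\kappa$, each $G_K$ falls under the first case, so $\sigma\le Cn^4+2C^2n^c\le4C^2n^c$. This proves (i).

*Proof of Theorem* 2. It remains to construct the schemes. The main step is the following.

LEMMA 10.[6] *Suppose that, in a layout of bounded width, the arcs of $H$ have capacities, and each bag has a cost for each of its permitted colourings. The least total, over permitted colourings of all vertices, of the bag costs and the capacities of the arcs of $H$ joining different colours can be computed by polynomially many additions and minima.*

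By adding vertices and arcs of capacity 0, we may suppose that $H$ triangulates $\Sigma$, with boundary arcs $\epsilon_i=v_iv_{i+1}$, indices modulo $N$. Add $v_{i+1}$ to $B_i$, and $v_1$ to all bags. The triangles and boundedly many other circuits generate the cycle space. Let $h(X)$ record the parities of a set $X$ of arcs on the latter.

A *partial solution* on a set $I$ of indices consists of a permitted colouring of the union of the $B_i$, $i\in I$, and a set $X$ of arcs meeting each triangular face evenly. We require that $\epsilon_i\in X$ exactly when $i\in I$ and $v_i,v_{i+1}$ have different colours. Its cost is the capacity of $X$ plus the costs of these bags. Its *type* consists of $I$, $h(X)$, and the colours of those vertices that also lie in a bag outside $I$. The quantity sought is the least cost with $I$ the whole circle and $h(X)=0$.

Partial solutions on disjoint sets, agreeing on common vertices, may be combined by adding the sets $X$ modulo 2. The cost is at most the sum of the costs. Both the agreement and the new type are determined by the two types.

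Admit only those $I$ that are unions of at most $\mu$ intervals, for a bounded $\mu$ to be chosen. There are then polynomially many types. In the geometric dual, $X$ consists of disjoint circuits and of chains joining its boundary arcs in pairs. So for $|I|\le2$ the least cost of each type comes from at most one chain and boundedly many circuits of distinct classes. It is found by shortest path computations in a covering graph, as in Lemma 9, and these need only additions and minima. For larger $I$, in order of size, take the least sum over all ways of combining two admitted types. Every number obtained is at least the cost of some partial solution of its type.

To see that the optimum is attained, take an optimal solution. Draw the circle through the indices $1,\dots,N$, and contract the dual chains which pair some of them. The resulting graph has degrees at most 4. It has bounded genus even after a vertex in the cap is joined to all its vertices. A graph of bounded genus and diameter has bounded tree-width **(7)**, and one of bounded tree-width and degree has bounded carving width **(2)**. That is, its vertex set can be divided repeatedly in two, down to single vertices, so that boundedly many arcs leave each set arising. Each such set is a union of boundedly many intervals, and this fixes $\mu$. Allot each dual chain to its pair of indices, and all dual circuits to any one vertex. The recurrence then assembles the optimal solution, and the lemma follows.

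[6]Recurrences over intervals of the boundary of a face go back at least to **(8)**.

Take a good layout from Theorem 3, and suppose the values of each $G_K$ have been computed for all colourings of its terminals. Let $Z$ consist of $T\cap S$ and the neighbours of the flaps meeting $T$, and treat each consistent colouring of $Z$ in turn. The flaps meeting $T$ contribute known values.

Each other flap is charged to a bag containing its neighbours, or else is replaced by a star drawn in $\Sigma$. Arcs of $G[S]$ outside $H$ are charged to bags, and the original arcs of $H$ outside $G$ get capacity 0. At each vertex of $Z$ in the interior of $\Sigma$, cut a small hole, join it to the boundary by a band, and give the vertex a bag of its own. Permit only colourings that agree with that of $Z$.

Lemma 10 now gives the values of $G$ in polynomially many further steps. The recursion has depth $O(\log n)$, and the non-terminals of different problems at one depth are disjoint. So the whole scheme has polynomial size, and Theorem 2 is proved.

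*Proof of Theorem* 1(ii). Let $G$ have $m$ arcs, and take the scheme just found. It produces every cut without repetitions. So we may discard all multisets of more than $m$ elements, by sorting each step according to their number, at polynomial cost. By **(20)**, a circuit of size $\sigma$ and degree at most $m$ can be rewritten as a formula of size $(\sigma m)^{O(\log m)}$. The rewriting uses no subtraction, and applies to minima and sums **(14)**. Reading the minima as parallel connections and the sums as series connections, we obtain a dual of size $n^{O(\log n)}$. With §2, this completes the proof of Theorem 1.
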